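# On flip-free reconfiguration of planar formations with polynomial clearance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed area constraints exclude flips from the final shape of a planar formation, but do not keep the agents apart during the transient. This paper studies how much room a motion without flips and collisions needs. Consider two crossing-free formations of $n$ agents in the unit square with the same connected plane graph, in which every agent is at distance at least $\delta$ from every edge not incident with it. We prove that one can be carried to the other by $(n/\delta)^{O(1)}$ straight moves of single agents, while this distance stays above $(\delta/n)^{O(1)}$. The previous guarantee for arbitrary triangulations was exponentially small in $n$. For connected graphs, this answers the open question of whether planar morphs with polynomial resolution exist. For triangulations with three pinned outer agents, the motion, once planned centrally, can be executed by a distributed time-varying law in local frames. The exponents are absolute constants, but very large ones.

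## I. INTRODUCTION

Distance-based formation control needs no common coordinate frame, but distances do not distinguish a triangle from its mirror image. Anderson et al. [1] removed this ambiguity with a signed area term. Hierarchical versions for any number of agents were developed in [2], [3] and by Sugie, Tong, Anderson and Sun [4]. These works concern the limit of the motion. Collisions are postponed in [2], and a remark in [4] suggests adding barrier or navigation functions. The later laws of [5], [6] keep neighboring agents apart.

A geometric question precedes any such design. In a triangulation with a fixed outer triangle, positive signed areas exclude all collisions, even between agents that do not sense each other. Real agents, however, have a size. If every flip-free motion between two well-spaced formations had to squeeze some triangle exponentially, no controller could produce a flip-free motion with a usable margin.

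The same question is known in graph drawing. Crossing-free motions exist by the theorems of Cairns [7] and Thomassen [8], and $O(n)$ linear steps suffice [9], but these constructions bring vertices extremely close together. Floater and Gotsman [10] interpolate the weights of Tutte's barycentric equations [11]. Di Battista and Frati [12] proved that, for triangulations, this keeps a resolution of $(\delta/n)^{O(n)}$, and that it can indeed be exponentially small. They identify polynomial resolution as a main open question. Polynomial bounds are known for the special class of Schnyder drawings [13], where the general case is also left open, and when edges may bend [14].

The purpose of this paper is to prove polynomial bounds for all formations on connected plane graphs. The argument has three ingredients.

1. Many edge contractions can be undone simultaneously, losing only a constant factor of clearance, whatever the shapes of the triangles.
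2. A long sequence of contractions can be replaced by a hierarchy of $O(\log n)$ such layers.
3. Formations that differ significantly around only boundedly many agents can be joined with polynomial loss. This step is used only at the coarsest level of a hierarchy, so its loss does not accumulate.

The contraction sequence is that of [7], and the third ingredient uses the interpolation of [10]. Logarithmic hierarchies of triangulations go back to Kirkpatrick [15].

## II. PROBLEM SETTING

Consider $n\ge3$ agents governed by
$$\dot p_i=u_i,\qquad p_i\in\mathbf R^2,$$
and a connected simple plane graph $G$ on them. "Plane" means that the cyclic order of the edges at each agent and the outer face are prescribed. A *formation* is a configuration $p$ whose straight edges realize this embedding without crossings. Its *clearance* $\operatorname{cl}(p)$ is the least distance between an agent and an edge not incident with it. Any two agents are at least $\operatorname{cl}(p)$ apart. With $x\wedge y:=\det[x\ y]$, the signed area is
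$$Z_{i,j,k}=\tfrac12(p_j-p_i)\wedge(p_k-p_i).$$
Along a motion with positive clearance, no clique changes the sign of its area.

In a *move*, one agent travels along a segment while the others rest. The objective is to reach a desired formation $p^*$ from a formation $p$ by few moves, keeping a large clearance.

A *triangulation* is a simple plane graph all of whose faces, including the outer one, are triangles. The following elementary facts will be used.

**(P1)** If every agent of a formation with clearance $h$ is displaced by at most $h/4$, the result is a formation with clearance at least $h/2$.

**(P2)** In a triangulation with a fixed outer triangle, a configuration whose inner faces are all positively oriented is a formation, by the usual degree argument. Its clearance is the least altitude of an inner face. Indeed, a segment from an agent to a nonincident edge must reach the opposite side of a face at that agent.

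**(P3)** Suppose that $\operatorname{cl}(p)\ge\delta$ and that two edges at an agent bound a sector of angle $\theta\in(0,\pi]$. Then every edge at that agent in the closed sector has length at least $\delta/(2\sin(\theta/2))$. For $\theta\ge\pi/2$ this is clear. Otherwise, compare the edge with a different edge bounding the sector, and project the end of the shorter one onto the longer one.

## III. PROPOSED METHOD

The main result is the following. It is proved in Sections III-A to III-D, and extended to all connected graphs in Section III-E.

**Theorem 1:** There is an absolute constant $c$ with the following property. Let $p,p^*$ be formations of a triangulation with $n$ agents. Suppose that they have clearance at least $\delta$ and the same outer triangle, of diameter at most 1. Then $p$ can be carried to $p^*$ by at most $(n/\delta)^c$ moves of inner agents, with clearance at least $(\delta/n)^c$ at all times.

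### A. Layers of contractions

This subsection is purely combinatorial. An inner edge of a triangulation is *contractible* if it lies in no triangle other than its two faces. Contracting it gives a triangulation.

Fix a triangulation $H$. A *coloring* of a triangulation $G$ over $H$ is a map $\pi:V(G)\to V(H)$ that matches the outer agents, and maps the three-colored inner faces of $G$ bijectively onto the inner faces of $H$, preserving orientation. These faces are *marked*, and the other inner faces are *blank*. The *excess* is $k=|V(G)|-|V(H)|$. There are $2k$ blank faces, and $\pi$ is an isomorphism if $k=0$.

A nonempty set of inner faces of $H$ has a nonzero boundary. Hence an oriented cycle $Q$ of $G$ encloses only blank faces if and only if
$$\sum_{uv\in Q}[\pi(u),\pi(v)]=0,\tag{1}$$
where the formal symbols satisfy $[A,B]=-[B,A]$ and $[A,A]=0$. Every cycle with at most two colors satisfies (1). The only other such cycles of length at most four have the color pattern $A,B,A,C$.

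A *pocket* is the inside of a cycle of length at most four that satisfies (1), encloses an agent, and has no inner chord. The agents on the cycle are its *corners*. An agent strictly inside some pocket is *hidden*, and all others are *visible*. By cutting along a chord, every agent enclosed by a cycle of length at most four satisfying (1) is hidden.

Two colorings are *equivalent* if they have the same marked faces and agree on the visible agents. A *state* $S$ is a triangulation together with an equivalence class of colorings.

**Lemma 1:** (a) Distinct maximal pockets share no face. In particular, their corners are visible.

(b) Contracting a contractible edge that is monochromatic in some coloring of a state gives a state independent of that coloring.

**Proof.** (a) For a nonempty set $D$ of inner faces, let $b(D)$ be its number of boundary edges. Then $b(D)\ge3$ and $b(D)\equiv|D|\pmod2$. If $b(D)\le4$, then $D$ is the inside of a cycle. Like every cut function, $b$ satisfies
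$$b(D\cup D')+b(D\cap D')\le b(D)+b(D'),$$
$$b(D\setminus D')+b(D'\setminus D)\le b(D)+b(D').$$
Let $D,D'$ be pockets that share a face and are not nested. If $b(D\cup D')\ge5$, then $b(D)=b(D')=4$ and $b(D\cap D')=3$. By parity and the second inequality, we may assume $b(D\setminus D')=3$. A single edge then separates $D\setminus D'$ from $D\cap D'$, and this edge is a chord of $D$, a contradiction.

So $b(D\cup D')\le4$. A chord of the union would be a chord of $D$ or $D'$, or would separate them. Hence the union is a pocket.

(b) Only two blank faces disappear, so the result is a coloring. The edge is not a side of a triangular pocket and does not join opposite corners of a quadrilateral one, since it would then lie in a third triangle. Thus a hidden agent remains hidden unless it is merged with a visible one. **(QED)**

The *default color* of a maximal pocket is a fixed color of a corner, chosen to be $A$ for the pattern $A,B,A,C$. Giving every hidden agent the default color of its pocket yields a coloring of the state.

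A *merge* $z\to y$ is the contraction of an edge with *tail* $z$ and *head* $y$. The merged agent is named $y$. Let $P(z\to y)$ be the set of nonedges $\{y,w\}$ such that $w$ shares a blank face with $z$. A set $M$ of merges is a *layer* of a state if:

- **(L1)** each edge is contractible, and its tail lies on at most 90 blank faces;
- **(L2)** the tails are distinct, and no blank face contains two of them;
- **(L3)** the sets $P(z\to y)$ are pairwise disjoint;
- **(L4)** all edges of $M$ are monochromatic in one coloring of the state.

Subsets of layers are layers. No head is a tail, and tails with the same head are nonadjacent. So the components of $M$ are induced stars, which we call *clusters*.

**Lemma 2:** If $M$ is a layer of $S$ and $N\subset M$, the merges of $N$ can be performed in any order, and $M\setminus N$ is a layer of the resulting state $S/N$.

**Proof.** It suffices to treat $N=\{z'\to y'\}$. Let $z\to y$ be another merge. The blank faces at $z$ are unchanged, and $P(z\to y)$ can only shrink. So only contractibility needs checking.

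Suppose that, after the contraction, $zyw$ is a triangle other than the two faces at $zy$. It has at most two colors, so each of its sides lies on a blank face. Hence $w$ shared a blank face with $z$ before the contraction. The edge $yw$ is new, because $zy$ was contractible. The blank face at $yw$ therefore comes from one containing $z'$. So $\{y,w\}$ belongs to both $P(z\to y)$ and $P(z'\to y')$, contrary to (L3). **(QED)**

**Lemma 3:** Every state of excess $k$ has a layer $F$ with $|F|\ge10^{-5}k$ and the following property. For every layer $N$, there is $F'\subset F\setminus N$ such that $N\cup F'$ is a layer and $|F\setminus F'|\le362|N|$.

**Proof.** Let $s$ be the number of hidden agents. By Euler's formula, a pocket with $m$ inner agents has at most $4m$ faces, and their degrees sum to less than $6m$.

**(i)** Suppose that $s<k/20$. At least $2k-4s$ blank faces lie outside all pockets, and each has a monochromatic edge. Discarding the sides of maximal pockets leaves at least $k-6s$ monochromatic edges that lie on no face of a pocket. Their ends are visible. They are contractible, since a third triangle through one of them would bound a pocket.

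At most $k/15$ agents lie on more than 90 blank faces, and by planarity they span at most $k/5$ edges. So at least $k/2$ of our edges can be directed to satisfy (L1). A greedy choice gives a set $F$ of at least $k/(2\cdot90\cdot181)$ of them that satisfies (L2).

Condition (L3) follows. If $\{y,w\}$ were common to $z\to y$ and a merge with tail $z'$, the cycle $yzwz'$ would have at most two colors. It has no inner chord, because $yw$ is a nonedge and (L2) holds. It would thus bound a pocket with side $zy$.

**(ii)** Suppose that $s\ge k/20$. At least $s/2$ hidden agents have degree at most 11. Choose at least $s/24$ pairwise nonadjacent ones as tails. We select their heads in turn, contracting as we proceed.

The cycle of neighbors of the next tail $z$ is unchanged. Its chords in the current graph do not cross. Hence, strictly on each side of any chord, there is a neighbor incident with no chord. Any neighbor incident with no chord can serve as head for (L1) and (L3), since the pairs in the earlier sets $P$ are now edges.

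If the maximal pocket of $z$ has pattern $A,B,A,C$, let $v_B,v_C$ be its corners of colors $B,C$. We also require that the head be neither of these. If this were impossible, some chord $uw$ would separate $v_B$ from $v_C$ in the cycle of neighbors. This chord is an edge of $G$, or comes from a path $uz'w$ through an earlier tail. The agents $z,u,w$ have color $A$ in the default coloring. So $G$ has a cycle of length at most four, with at most two colors, that encloses $v_B$ or $v_C$. This contradicts their visibility.

Starting from the default coloring and giving each tail the color of its head verifies (L4).

**(iii)** Given $N$, discard from $F$ the at most $181|N|$ merges that conflict with $N$ in (L2), and the at most $180|N|$ that conflict in (L3). In case (i), condition (L4) is automatic.

In case (ii), one more deletion per merge of $N$ may be needed. Suppose that $N$ contains $v_B\to y$, where $y$ is hidden in a maximal pocket of pattern $A,B,A,C$. Let $v$ be the head of $v_C$ if $v_C$ is a tail in $N$, and let $v=v_C$ otherwise. Discard the merge of $F$, if any, whose set $P$ contains $\{y,v\}$. Do the same with $B$ and $C$ exchanged, and call the remainder $F'$.

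Let $\pi$ verify (L4) for $N$. The visible members of a cluster of $N\cup F'$ have one color, because the tails of $F'$ are hidden. Give this color to the whole cluster, and give all remaining hidden agents their default colors. Every hidden agent now has the color of a corner of its pocket. It remains to exclude an inner edge $uv$ with colors $B,C$ in a pocket of pattern $A,B,A,C$.

If neither end is a tail of $F'$, then $uv$ and edges of $N$ form a path from $v_B$ to $v_C$ inside the pocket. Under $\pi$ its colors are $B,\dots,B,C,\dots,C$. Closing it through a corner of color $A$ contradicts (1).

Otherwise, say $u\to y$ belongs to $F'$. Then $y\ne v_B$, so $y$ is hidden and $v_B\to y$ belongs to $N$. By (L2), $v$ is not a tail, so it is the agent $v$ of the deletion rule. By the preceding paragraph, $yv$ is a nonedge. Hence $u\to y$ was discarded. **(QED)**

### B. Undoing one layer

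From now on, outer triangles are fixed and have diameter at most 1. For a nonzero vector $f$, put $\hat f=f/|f|$ and
$$\|x\|_{f,\delta}:=\max\{|x|/|f|,\ |\hat f\wedge x|/\delta\}.$$
This norm permits displacements along a long edge that are much larger than $\delta$. In coordinates aligned with $f$, one sees that
$$|x\wedge y|\le2\delta|f|\,\|x\|_{f,\delta}\|y\|_{f,\delta}.\tag{2}$$
Consequently,
$$\|f'-f\|_{f,\delta}\le\tfrac14\quad\Longrightarrow\quad\|x\|_{f',\delta}\le2\|x\|_{f,\delta}.\tag{3}$$

**(P4)** If a triangle has altitudes at least $\delta$, and each side $f$ changes by at most $\mu=1/20$ in $\|\cdot\|_{f,\delta}$, then it keeps its orientation and has altitudes at least $\delta/2$. Indeed, let $\ell$ be its longest side. Expanding the wedge product shows that twice the new area is at least $(1-4\mu-2\mu^2)\delta\ell$. The new sides are at most $(1+\mu)\ell$.

An *$(h,L)$-path* is a piecewise smooth path of formations with clearance at least $h$ and
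$$\int\max_f\,h\|\dot f\|_{f,h}\,dt\le L,$$
where $f$ ranges over the edge vectors. The integrand is nondecreasing in $h$. So concatenation takes the minimum of the values $h$ and adds the values $L$. Also,
$$h|\dot f|\le h\|\dot f\|_{f,h}\le|\dot f|.\tag{4}$$

Fix $\lambda=10^{-2}$, $\eta=10^{-4}$ and $\gamma=\eta/4$. Let $M$ be a layer of $G$, and let $q$ be a formation of $G/M$ with $\operatorname{cl}(q)\ge\delta$. We also regard $q$ as a configuration of $G$ in which each cluster occupies one point. Call the edges of $M$ *short* and the others *long*.

The two faces at a merge $g=(z\to y)$ collapse to distinct edges $f_1,f_2$ leaving the cluster. Order them so that the counterclockwise sector from $f_1$ to $f_2$ consists of the other faces at $z$. Let $\theta$ be its angle and $\nu$ its unit bisector, and put
$$m:=|\hat f_1-\hat f_2|=2\sin(\theta/2),\qquad D:=2\delta\nu/m .$$
Then $\hat f_1\wedge D=D\wedge\hat f_2=\delta$. By (P3), $|f_1|,|f_2|\ge\delta/m$.

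Define a displacement $U^g$ as follows. If $\theta\le\pi$, displace $z$ by $D$. Otherwise, displace all other members of its cluster by $-D$. In both cases, the long edges $f$ at the displaced agents lie in a sector of angle at most $\pi$ that is bisected by the displacement. So (P3) gives
$$\|D\|_{f,\delta}\le2.\tag{5}$$
Outer agents are never displaced. At most one tail per cluster has $\theta>\pi$, so each agent is displaced by at most two of the $U^g$. Put
$$U^M:=\sum_{g\in M}U^g,\qquad\Lambda_M^\delta q:=q+\eta U^M,\qquad\Lambda_Mq:=\Lambda_M^{\operatorname{cl}(q)}q.$$
By (5), $U^M$ changes each long edge $f$ by at most 8 in $\|\cdot\|_{f,\delta}$.

For $0<\kappa\le\eta/2$, let $X_M(q,\delta,\kappa)$ be the set of configurations $p$ of $G$, with the outer agents fixed, that satisfy:

- **(X1)** $\|f(p)-f(q)\|_{f(q),\delta}\le\lambda$ for every long edge $f$;
- **(X2)** for every merge, with $d=p_z-p_y$, there is $s\in[\kappa,1]$ such that
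$$\hat f_1\wedge d\ge s\delta,\qquad d\wedge\hat f_2\ge s\delta,\qquad m|d|\le8s\delta .$$

This set is convex. It contains $q+\sum_gs_gU^g$ whenever all $s_g\in[\kappa,\eta]$.

**Lemma 4:** Every segment in $X_M(q,\delta,\kappa)$ is a $(\kappa\delta/2,\ \delta/\kappa)$-path.

**Proof.** Faces without a short edge are covered by (P4). Consider a face that collapses to $f_1$. Twice its area is $(f_1+x)\wedge d$ with $\|x\|_{f_1,\delta}\le\lambda$. Since $|d|\le8s|f_1|$,
$$(f_1+x)\wedge d\ge(1-\lambda)|f_1|s\delta-8\lambda s\delta|f_1|.$$
By (X1), $\|d\|_{f_1,\delta}\le2\lambda$, and all sides are at most $(1+\lambda)|f_1|$. The face at $f_2$ is symmetric. So the clearance is at least $h=\kappa\delta/2$.

Let the segment run from $p^0$ to $p^1$ in unit time. By (3), a long edge has $h\|\dot f\|_{f,h}\le4\lambda\delta$. For a short edge, adding the first two inequalities of (X2) gives $2\kappa\delta\le m|d|$, and the third gives $m|d|\le8\delta$. Therefore
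$$\frac{h|\dot d|}{|d|}\le4\delta,\qquad|\hat d\wedge\dot d|=\frac{|d^0\wedge d^1|}{|d|}\le\frac{2(8\delta/m)(2\lambda\delta)}{2\kappa\delta/m}.$$
All three bounds are at most $\delta/\kappa$. **(QED)**

**Lemma 5:** There is an absolute constant $C_1\ge1$ such that:

(a) $\Lambda_M^\delta q$ and $\Lambda_Mq$ are joined by a $(\gamma\delta,C_1)$-path.

(b) If $q,q'$ are joined by a $(\delta,L)$-path, then $\Lambda_Mq,\Lambda_Mq'$ are joined by a $(\gamma\delta,C_1(L+1))$-path.

(c) If $N\subset M$, then $\Lambda_Mq$ and $\Lambda_N\Lambda_{M\setminus N}q$ are joined by a $(\gamma^2\operatorname{cl}(q),C_1)$-path.

**Proof.** (a) If $\delta'/2\le\delta''\le\delta'\le\operatorname{cl}(q)$, then $\Lambda_M^{\delta'}q$ and $\Lambda_M^{\delta''}q$ both lie in $X_M(q,\delta',\eta/2)$. Halve the parameter repeatedly and apply Lemma 4. The lengths are bounded by a geometric series.

For (b) and (c) we need a stability estimate. Suppose that $\|f_i'-f_i\|_{f_i,\delta}\le8\eta$ for $i=1,2$. Then
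$$\hat f_1'\wedge D\ge\delta/2,\qquad D\wedge\hat f_2'\ge\delta/2,\qquad|\hat f_1'-\hat f_2'|\le2m.\tag{6}$$
The first two inequalities follow from (2) and (5). The third holds because $f_i$ turns by at most $16\eta\delta/|f_i|\le16\eta m$.

(b) Cut the path into at most $1+2L/(\eta\delta)$ pieces, on each of which the length integral is at most $\eta\delta/2$. By (3) and continuity, the ends $q_0,q_1$ of a piece satisfy $\|f(q_1)-f(q_0)\|_{f(q_0),\delta}\le\eta$ for every edge. It follows that
$$\Lambda_M^\delta q_0\in X_M(q_1,\delta,\eta/2).$$
Indeed, (X1) holds because $2(8\eta+\eta)\le\lambda$, and (6) gives (X2) with $s=\eta/2$. Join $\Lambda_M^\delta q_0$ to $\Lambda_M^\delta q_1$ by Lemma 4, concatenate, and use (a) at both ends.

(c) Let $\delta=\operatorname{cl}(q)$ and $q_1=\Lambda_{M\setminus N}q$. With all displacements computed from $q$, put
$$p=q+\eta U^{M\setminus N}+\eta\gamma U^N.$$
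Both $p$ and $\Lambda_Mq$ lie in $X_M(q,\delta,\eta\gamma)$. Also $p\in X_N(q_1,\gamma\delta,\eta/2)$. To check (X1), note that $U^N$ does not change the edges of $M\setminus N$. By (3), $\eta\gamma U^N$ changes each edge outside $M$ by at most $16\eta$ in $\|\cdot\|_{f(q_1),\gamma\delta}$. Condition (X2) follows from (6).

Lemma 4 now joins $\Lambda_Mq$ to $p$, and $p$ to $\Lambda_N^{\gamma\delta}q_1$. Part (a) completes the path. **(QED)**

### C. Exchanging a bounded part of a formation

The next lemma allows all inner agents to move on the way, even when the two end formations almost agree.

**Lemma 6:** Let $p,p'$ be formations of a triangulation with at most $n$ agents and clearance at least $h$. Let $\Sigma$ be a set of agents, and let $h\le r\le1$. Suppose that for every inner agent $i\notin\Sigma$:

- the faces at $i$ have altitudes at least $r$ in both formations;
- $|p_j-p_j'|\le r^2/(4n^2)$ for $j=i$ and for all neighbors $j$ of $i$.

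Then $p$ and $p'$ are joined by an $\big(e^{-2}h^2(h/2n)^{2|\Sigma|},\ 8n^2/h\big)$-path.

**Proof.** **(i)** Give every inner agent $i$ positive weights $w_{ij}$ on its neighbors, with sum one, and consider
$$\sum_jw_{ij}(p_j-p_i)=0.\tag{7}$$
A *forest* $F$ is a choice of one neighbor for each inner agent that creates no cycle. It leads each agent $i$ to an outer agent $R_F(i)$. Let $w(F)$ be the product of the chosen weights. Then (7) has a unique solution, and
$$p_i=\frac{\sum_Fw(F)\,p_{R_F(i)}}{\sum_Fw(F)},\qquad Z_{i,j,k}=\frac{\sum_Fw(F)\,Z_{R_F(i),R_F(j),R_F(k)}}{\sum_Fw(F)}.\tag{8}$$

These are instances of the all-minors matrix tree theorem [16], and can be checked as follows. Let $J$ be the determinant of the inner block of the Laplacian in (7). By Schur complementation, $Jp_i$ and $JZ_{i,j,k}$ are given by determinants of bordered matrices. Like $J$, they are linear in each row of weights. Expand them into choices of one neighbor per row. A choice with a cycle gives dependent rows, while a forest gives $J=1$ and $p_i=p_{R_F(i)}$.

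For a counterclockwise inner face, every term of the area sum is nonnegative. Indeed, if the three roots are distinct, the three paths to them are disjoint, and planarity preserves their cyclic order.

**(ii)** Suppose that the faces at $i$ have altitudes at least $r$. The convex hull of its neighbors then contains the disc of radius $r$ about $p_i$. Mix the uniform weights, with coefficient $r/2$, with weights that cancel their mean. This gives a solution of (7) with all $w_{ij}\ge r/(2n)$. For $i\in\Sigma$, the same construction gives weights $w$ for $p$ and $w'$ for $p'$, all at least $h/(2n)$.

For $i\notin\Sigma$, choose $w_{ij}\ge r/(2n)$ for $p$. These weights leave a residual $x$ in (7) at $p'$, with $|x|\le r^2/(2n^2)$. Put $\tau=r/(2n^2)$, and take a probability vector $\mu$ with $\sum_j\mu_j(p_j'-p_i')=-x/\tau$. The weights $w_{ij}'=(w_{ij}+\tau\mu_j)/(1+\tau)$ represent $p'$. They differ from $w_{ij}$ by a factor of at most $1+1/n$.

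**(iii)** Interpolate linearly from $w$ to $w'$. Every $w(F)$ stays within a factor $\Gamma=e(2n/h)^{|\Sigma|}$ of its initial value. By (8), every face keeps at least the fraction $\Gamma^{-2}$ of its area. Initially $2Z\ge h^2$, and all sides are at most 1, which gives the clearance.

All weights are at least $h/(4n)$, so the derivative of $\log w(F)$ is at most $4n^2/h$ in absolute value. By (8), the speed of each agent has the same bound. Now use (4). **(QED)**

### D. Hierarchical strategy

Put $\varepsilon=10^{-9}$ and $k_0=10^9$. A layer of a state of excess $k$ is *large* if it has at least $\lceil\varepsilon k\rceil$ merges. A *hierarchy* is a sequence of layers $M_1,\dots,M_\ell$, each large for the current state, that reduces the excess to zero. Hierarchies exist by Lemma 3, and they have $O(\log n)$ layers. For a formation $q$ of $H$, we call
$$\Lambda_{M_1}\Lambda_{M_2}\cdots\Lambda_{M_\ell}\,q$$
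a *lift* of $q$ to the state.

Suppose that any three agents of $q$ span a triangle with altitudes at least $\delta_0$. Delete an inner agent $v$ of degree at most five, and triangulate the resulting simple polygon. Every triangulation of a polygon with at most five corners is a fan from some corner $a$. So we obtain a formation $q'$ of $H'=H/va$ in which no remaining agent has moved. We call this a *Cairns step* [7].

Replacing the color $v$ by $a$ turns a state $S$ over $H$ into a state $S'$ over $H'$ with two more blank faces. This is well defined, because hidden agents remain hidden.

**Lemma 7:** Let $S$ have at most $n$ agents. Any two formations, each a lift of $q$ to $S$ or of $q'$ to $S'$, are joined by a $\big((\delta_0/n)^{O(1)},(n/\delta_0)^{O(1)}\big)$-path. The exponents are absolute.

**Proof.** **(i)** First suppose that $S$ has excess $k\le k_0$. Put
$$r=\delta_0/2,\qquad\rho=r^2/(8n^2),\qquad\sigma=\rho/(k_0+1).$$
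In either lift, replace every operation $x\mapsto\Lambda_Mx$ by $x\mapsto\Lambda_M^{\sigma\operatorname{cl}(x)}x$. There are at most $k_0+1$ operations. By Lemma 5(a),(b), the modified lift is joined to the original one by an $(h,O(1))$-path with $h=(\gamma\sigma)^{k_0+1}\delta_0$. By (5), each modified operation displaces an agent by at most $\sigma$. Hence, in a modified lift, each corner of a marked face is within $\rho$ of the position of its color.

Let $\Sigma$ consist of the corners of the blank faces of $S$, and of the at most five marked faces that use the color $v$. Then $|\Sigma|\le6k_0+15$. By (P4), the two modified lifts satisfy the assumptions of Lemma 6.

We obtain an $(h_0,L_0)$-path, where $h_0=(\delta_0/n)^{O(1)}$ and $1\le L_0=(n/\delta_0)^{O(1)}$ depend only on $n$ and $\delta_0$. For two lifts to the same state, this argument needs no Cairns step.

**(ii)** We next show that any two lifts to one state of excess $k$ are joined by an
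$$\big(h_0(k+1)^{-\alpha},\ L_0(k+1)^\alpha\big)\text{-path},\tag{9}$$
where the constant $\alpha$ is chosen so that $(1-\varepsilon/2)^\alpha\le\min\{\gamma^2,1/(20C_1)\}$.

Use induction on $k$. Let $k>k_0$ and $t=\lceil\varepsilon k\rceil\le2\varepsilon k$. Let $(h,L)$ be the pair in (9) for excess $k-t$. There are two basic comparisons.

- Two lifts with the same first layer are joined by a $(\gamma h,C_1(L+1))$-path, by induction and Lemma 5(b).
- Let $N\subset M$ be layers with $|N|\ge t$ and $|M\setminus N|\ge t$. Take a lift $x$ to $S/M$. By induction, $\operatorname{cl}(x)\ge h$. Then $\Lambda_Mx$ and $\Lambda_N\Lambda_{M\setminus N}x$ are lifts with first layers $M$ and $N$. Lemma 5(c) joins them by a $(\gamma^2h,C_1)$-path.

Let the given lifts have first layers $M$ and $M'$. If $|M|\ge2t$, let $\tilde M$ be a subset of size $t$, and otherwise let $\tilde M=M$. Define $\tilde M'$ likewise. Since $10^{-5}k-362\cdot4t\ge t$, Lemma 3 supplies a set $N$ of $t$ merges, disjoint from both, such that $\tilde M\cup N$ and $\tilde M'\cup N$ are layers. Pass through the first layers
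$$M,\quad\tilde M,\quad\tilde M\cup N,\quad N,\quad\tilde M'\cup N,\quad\tilde M',\quad M'.$$
This takes at most seven comparisons of the first kind and six of the second. The result is a $(\gamma^2h,20C_1L)$-path. Since $k-t+1\le(1-\varepsilon/2)(k+1)$, this proves (9).

**(iii)** It remains to join one lift to $S$ with one lift to $S'$. If $k>k_0$, take the layer $F$ of Lemma 3 for $S$. Remove the at most six merges whose tails lie on the two new blank faces. The remainder is a large layer of both $S$ and $S'$. Contract it, and repeat until $k\le k_0$.

Now apply (i), and carry its path back through these $O(\log n)$ common layers by Lemma 5(b). Each layer costs a constant factor in both parameters, so the total cost is $n^{O(1)}$. **(QED)**

**Proof of Theorem 1.** Call a path *good* if it is a $\big((\delta/n)^{O(1)},(n/\delta)^{O(1)}\big)$-path. Let $1,2,3$ be the outer agents. Add an auxiliary agent 0 at $2p_3-(p_1+p_2)/2$, join it to $1,2,3$, and scale by $1/2$. The new triangulation $G^+$ has outer agents $0,1,2$, diameter at most 1, and clearance $\delta_1=\Omega(\delta^2)$.

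Displace its inner agents in turn by at most $\delta_1/100$. Keep each at distance $\Omega(\delta_1/n^2)$ from every line through two agents already placed. This is possible because the excluded strips do not cover the available disc. Thus a good path leads from $p$ to a formation $q_0$ in which every triple has altitudes at least $\delta_0=\Omega(\delta_1^2/n^2)$.

As long as the triangle $123$ encloses an agent, it encloses one of degree at most five, by Euler's formula. Remove all enclosed agents by Cairns steps, and finally contract agent 3 to agent 1. This gives formations $q_j$ of triangulations $H_j$, and states $S_j$ of $G^+$ over $H_j$. All the $q_j$ use subsets of one point set, so the same $\delta_0$ serves for all of them.

The only lift to $S_0$ is $q_0$. By Lemma 7, any lift to $S_j$ is joined to any lift to $S_{j+1}$ by a good path. Concatenating fewer than $n$ such paths gives a good path from $p$ to any lift to the last state.

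In the last state, the cycle $123$ has two colors, so every agent inside it is hidden. This state is therefore the same for $p$ and $p^*$. Hence a good path joins $p$ to $p^*$ in $G^+$. By (4), its Euclidean length is $(n/\delta)^{O(1)}$.

Delete agent 0, and apply at each time the affine map that returns the triangle $123$ to its prescribed position. The altitudes of this triangle are at least the clearance, so both bounds remain polynomial.

Let $h$ be the resulting bound on the clearance. Sample the path so that each agent advances by at most $h/100$ between samples. Pass from one sample to the next by moving the agents one at a time. By (P1), the clearance stays at least $h/2$. **(QED)**

### E. Extension to general formations

The next result needs neither triangular faces nor a convex outline. In particular, it covers crossing-free formations on the triangulated Laman graphs of [2]–[4].

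**Theorem 2:** There is an absolute constant $c$ with the following property. Let $p,p^*$ be formations of a connected plane graph with $n\ge3$ agents, in the unit square and with clearance at least $\delta$. Then $p$ can be carried to $p^*$, inside a fixed bounded region, by at most $(n/\delta)^c$ moves with clearance at least $(\delta/n)^c$.

If both formations lie on the grid of mesh $1/W$, then $(nW)^{O(1)}$ moves suffice, and all of them can begin and end on a grid of mesh $(nW)^{-O(1)}$.

**Proof.** We use the overlay construction of compatible triangulations [17], keeping track of the clearance. In this proof, "not small" means at least $(\delta/n)^{O(1)}$.

Enclose the unit square in a fixed triangle with a margin. Perturb each formation as in the proof of Theorem 1, and triangulate the region between it and the enclosing triangle. Fix a corner of the outer face of $G$ and a corner of the enclosing triangle. In each formation, join these corners by a simple polygonal path through centroids of triangles and midpoints of diagonals. Subdivide the two paths to have the same number $O(n)$ of edges, cutting segments into equal parts.

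We now have two formations of one connected plane graph with a triangular outer face, and their clearances are not small. Perturb again, and triangulate the inner faces of each formation by diagonals. The resulting areas are not small.

A face with a boundary walk of length $m$ now carries two triangulations of an abstract $m$-gon. Draw both on the convex polygon with corners $(j,j^2)$, $1\le j\le m$. Insert their crossing points, and triangulate the convex cells of the overlay. The coordinates are rationals with numerators and denominators bounded by $m^{O(1)}$. So each new triangle takes at least a fraction $m^{-O(1)}$ of the triangle containing it, in either triangulation.

Transport the overlay to both formations by the corresponding affine maps. This gives two formations of one triangulation with $O(n^2)$ agents, whose areas, and hence clearances, are not small. Apply Theorem 1 and delete the auxiliary agents.

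On the grid of mesh $1/W$, we may take $\delta=1/(2W^2)$. Let $h$ bound the clearance of the motion from below. Sample it as before, and round the samples to a refinement of the grid with mesh at most $h/100$ and of order $h$. Then (P1) applies again. **(QED)**

### F. Distributed execution

Once planned, the motion of Theorem 1 can be followed with a common clock and relative position measurements only.

**Theorem 3:** In the setting of Theorem 1, pin the outer agents and put $h=(\delta/n)^c$. There are positive piecewise constant weights, depending on $p$ and $p^*$ and constant after time $(n/\delta)^{O(1)}$, such that the law
$$u_i=\sum_{j\text{ adjacent to }i}w_{ij}(t)(p_j-p_i)\tag{10}$$
drives the inner agents exponentially to $p^*$ from every initial condition. If each starts within $h/100$ of its position in $p$, the clearance is at least $h/2$ at all times. The law has the same form in every local frame.

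**Proof.** Sample the planned motion at $p^0=p,\dots,p^\ell=p^*$, so that each agent advances by at most $h/100$ between samples. In stage $k$, use positive weights satisfying (7) at $p^k$. Each stage lasts $3/h^2$, except the last, which never ends.

The errors $e_i=p_i-p_i^k$ obey $\dot e_i=\sum_jw_{ij}(e_j-e_i)$ and vanish at the outer agents. So $\max_i|e_i|$ does not increase during a stage. The numbers $\xi_i=2-|p_i^k-p_1^k|^2\in[1,2]$ satisfy
$$\sum_jw_{ij}(\xi_j-\xi_i)=-\sum_jw_{ij}|p_j^k-p_i^k|^2\le-\tfrac12h^2\xi_i .$$
By comparison, $\max_i|e_i(t)|\le2e^{-h^2t/2}\max_i|e_i(0)|$ within a stage. This proves convergence, and shows that each stage at least halves the error. An initial error of at most $h/100$ therefore never exceeds $h/50$, and (P1) applies. **(QED)**

*Remark:* The constants have not been optimized, and the exponent $c$ is far too large for numerical use. The theorems show that there is no exponential obstruction to flip-free reconfiguration. They do not give a practical safety margin.

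## IV. CONCLUSIONS

Two crossing-free formations on the same connected plane graph can always be joined without flips or collisions, with the inverse clearance and the number of moves both polynomial in $n/\delta$. The exponential loss of earlier constructions is therefore avoidable. It remains open to find the best exponent, to treat disconnected graphs, and to decide whether a time-invariant distributed law can achieve polynomial clearance without central planning.

## REFERENCES

[1] B. D. O. Anderson, Z. Sun, T. Sugie, S. Azuma and K. Sakurama, "Formation shape control with distance and area constraints," *IFAC J. Systems and Control*, vol. 1, 2017.

[2] T. Sugie, B. D. O. Anderson, Z. Sun and H. Dong, "On a hierarchical control strategy for multi-agent formation without reflection," arXiv:1808.00312.

[3] Y. Cao, Z. Sun, B. D. O. Anderson and T. Sugie, "Almost global convergence for distance- and area-constrained hierarchical formations without reflection," *Proc. IEEE ICCA*, 2019.

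[4] T. Sugie, F. Tong, B. D. O. Anderson and Z. Sun, "On global convergence of area-constrained formations of hierarchical multi-agent systems," arXiv:2009.03048.

[5] F. Mehdifar, C. Bechlioulis, J. Hendrickx and D. Dimarogonas, "2-D directed formation control based on bipolar coordinates," *IEEE Trans. Automatic Control*, vol. 68, 2023.

[6] J. Bautista Villar, J. Zhao, N. Ryzhov Rando and H. García de Marina, "Planar formation control on trees is convex in lifted coordinates," arXiv:2612.21932.

[7] S. S. Cairns, "Deformations of plane rectilinear complexes," *Amer. Math. Monthly*, vol. 51, 1944.

[8] C. Thomassen, "Deformations of plane graphs," *J. Combin. Theory Ser. B*, vol. 34, 1983.

[9] S. Alamdari et al., "How to morph planar graph drawings," *SIAM J. Computing*, vol. 46, 2017.

[10] M. S. Floater and C. Gotsman, "How to morph tilings injectively," *J. Comput. Appl. Math.*, vol. 101, 1999.

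[11] W. T. Tutte, "How to draw a graph," *Proc. London Math. Soc.*, vol. 13, 1963.

[12] G. Di Battista and F. Frati, "From Tutte to Floater and Gotsman: On the resolution of planar straight-line drawings and morphs," arXiv:2108.09483.

[13] F. Barrera-Cruz, P. Haxell and A. Lubiw, "Morphing Schnyder drawings of planar triangulations," arXiv:1411.6186.

[14] A. Lubiw and M. Petrick, "Morphing planar graph drawings with bent edges," *J. Graph Algorithms Appl.*, vol. 15, 2011.

[15] D. Kirkpatrick, "Optimal search in planar subdivisions," *SIAM J. Computing*, vol. 12, 1983.

[16] S. Chaiken, "A combinatorial proof of the all minors matrix tree theorem," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.

[17] B. Aronov, R. Seidel and D. Souvaine, "On compatible triangulations of simple polygons," *Computational Geometry*, vol. 3, 1993.
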